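# A short proof of model selection consistency for forward selection and sequential cross-validation

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Exact recovery condition; forward selection; model selection consistency; sample splitting.

*MSC 2010:* Primary 62J05; secondary 62G09

*Abstract:* Wieczorek and Lei (2022) give conditions under which forward selection (FS) recovers a sparse linear model, both when the model size is known and when it is chosen by sequential cross-validation. We give a short, self-contained proof of both theorems. Correctness of the path follows from one triangle inequality for a suitable seminorm. Correctness of the stopping rule follows from one identity for the test error and a normal approximation for a single spurious variable. The proof needs neither their balanced-coefficient condition nor their conditions involving $p^2$, which confirms their conjecture that the latter can be weakened. We also show that their strict coherence inequality must be read with a margin, since both statements are otherwise false. The margin we require tends to zero under their remaining assumptions.

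## 1. INTRODUCTION

Consider $n$ independent observations from the model

$$Y_i=\mathbf X_i^T\beta+\epsilon_i ,$$

where $\beta\in\mathbb R^p$ has support $J_*$ of size $k$. Forward selection builds models $\hat J_1\subset\hat J_2\subset\cdots$, each time adding the variable that most reduces the residual sum of squares.

Wieczorek and Lei (2022), henceforth WL, study FS when the correlations between predictors are below $1/(2k-1)$. Their Theorem 3.1 states that $\mathbb P(\hat J_k=J_*)\to1$. Their Theorem 3.2 states that this remains true when $k$ is estimated by sequential cross-validation (SeqCV). We prove both results by following one number, the winning score $a$ of the current FS step.

The difficulty in the first theorem is that FS projects and renormalizes its candidates at every step. The closest earlier analyses therefore track how the projected design evolves (Herzet et al., 2012; Soussen et al., 2013; Herzet et al., 2016). We avoid this. If $r$ is the current residual and $\Pi$ is the current projection, the selection rule says that the seminorm

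$$f(x)=\left(\langle x,r\rangle^2+a^2\|\Pi x\|^2\right)^{1/2}$$

is at most $a$ on every *original* column, with equality at the winner. Under incoherence, a spurious column is a combination of true columns with total weight below one, plus a remainder on which $f$ sees only noise. By the triangle inequality it cannot win.

For the second theorem, WL describe a fine expansion of the excess risk of each overfitted model, followed by union bounds over the spurious variables. We avoid this too. Once the true model is reached, the next step raises the test error unless $a$ is very small. Since $a$ is a maximum, any one fixed spurious variable bounds it from below.

The probabilistic tools behind these two theorems are the inequalities of Markov, Chebyshev, Bernstein and Berry–Esseen. We use no earlier result about greedy algorithms or cross-validation. Our descriptions of WL's proofs rely on their main text, as their supplement was not available to us.

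**Notation and definitions** The design matrix $\mathbf X$ has rows $\mathbf X_i$ and columns $X_j$. For vectors indexed by a sample, $\langle x,y\rangle$ is the *average* of $x_iy_i$ over that sample, and $\|x\|^2=\langle x,x\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meanings. Put $\beta_{min}=\min_{j\in J_*}|\beta_j|$ and $\beta_{max}=\|\beta\|_\infty$. All parameters may depend on $n$. Let $L$ be any sequence with $L\ge\log p$ and $L\to\infty$. The choices in WL are $\log p$ for growing $p$ and $\log\max\{n,p\}$ otherwise.

## 2. BACKGROUND

### 2.1. The forward selection algorithm

Center the response and the predictors, and scale each $X_j$ to have norm one. For a current model $J$, let $\Pi$ be the orthogonal projection onto the span of its columns. Let $\hat\beta_J\in\mathbb R^p$ be its least squares coefficient vector, padded with zeros, and let $r=(I-\Pi)Y$. Define

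$$Q_j=\frac{(I-\Pi)X_j}{\|(I-\Pi)X_j\|}\quad(j\notin J),\qquad a=\max_{j\notin J}|\langle Q_j,r\rangle| .$$

Adding variable $j$ changes the fitted vector by $\langle Q_j,r\rangle Q_j$ and lowers $\|r\|^2$ by $\langle Q_j,r\rangle^2$. Thus FS adds an index attaining $a$. Ties may be broken arbitrarily. In signal processing this algorithm is called orthogonal least squares.

### 2.2. Stopping rules

Split the observations, independently of their values, into a training set of size $n_c$ and a test set $s_v$ of size $n_v$. Run FS on the training set and, with coefficients on their original scale, put

$$\widehat{MSE}(t)=\frac1{n_v}\sum_{i\in s_v}\left(Y_i-\mathbf X_i^T\hat\beta_{\hat J_t}\right)^2,\qquad \hat k_{Seq}=\min\left\{t\ge1:\widehat{MSE}(t)\le\widehat{MSE}(t+1)\right\}.$$

The rule also stops if the path ends. FS+SeqCV then runs $\hat k_{Seq}$ steps of FS on all $n$ observations and returns the resulting model $\hat J_{\hat k_{Seq}}$. In Monte Carlo cross-validation (MCCV) and $V$-fold cross-validation, $\widehat{MSE}(t)$ is first averaged over the splits.

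## 3. MAIN RESULTS

### 3.1. Sufficient conditions for path-consistency of FS

Write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$.

**Assumption 1** *The pairs $(\mathbf X_i,\epsilon_i)$ are iid with mean zero, and $\mathbf X_i$ is independent of $\epsilon_i$. The matrix $\Sigma=\mathbb E\mathbf X_i\mathbf X_i^T$ has unit diagonal, and $\mathbb E\epsilon_i^2=\sigma^2>0$. For a constant $K$, we have $\|X_{ij}\|_{\psi_2}\le K$ for all $j$ and $\|\epsilon_i/\sigma\|_{\psi_2}\le K$.*

Define the coherence and its margin by

$$\mu=\max_{j\ne\ell}|\Sigma_{j\ell}|,\qquad \Delta=1-(2k-1)\mu .$$

**Assumption 2** *The support is $J_*=\{1,\dots,k\}$ with $k\ge1$. In the case $k=1$, $\mu$ is bounded away from one.*

**Assumption 3 (at sample size $m$)** *For a sufficiently large constant $C_0$ depending only on $K$, and all large $n$,*

$$\Delta\ \ge\ C_0\left(k+\frac{\sigma}{\beta_{min}}\right)\sqrt{\frac Lm}.$$

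**Theorem 3.1.** *Under Assumptions 1, 2 and 3 with $m=n$, we have $\mathbb P(\hat J_k=J_*)\to1$.*

The proof is in Appendices A.1 and A.2. Like WL's, it needs only that $\mathbf X_i$ and $\epsilon_i$ be uncorrelated.

For comparison, WL let $n,p,k\to\infty$ and assume

$$\mu<\frac1{2k-1},\qquad \beta_{min}\ge ck\sigma\sqrt{\frac{\log p}{n}},\qquad \frac{\sigma^2k^2\log p}{n}\to0, \tag{1}$$

where we regard the noise level $\sigma$ as fixed. Under (1), the right side of Assumption 3 is at most $C_0\{k\sqrt{\log(p)/n}+1/(ck)\}$, which tends to zero. Hence Theorem 3.1 gives their theorem, for every $c>0$, when the coherence bound is read uniformly as $\limsup(2k-1)\mu<1$. It also allows $(2k-1)\mu\to1$. Their variant with bounded $k$ is covered when $c$ is large enough.

Some margin is indispensable. Proposition 3.2 below shows that $\Delta>0$ for each $n$ is not enough.

The deterministic content of Theorem 3.1 is the following.

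**Proposition 3.1.** *Let $Y=\mathbf X\beta+\epsilon$, where the columns have norm one. Put $\hat\mu=\max_{j\ne\ell}|\langle X_j,X_\ell\rangle|$ and $\nu=\max_j|\langle X_j,\epsilon\rangle|$. If*

$$\{1-(2k-1)\hat\mu\}\,\beta_{min}>2\nu,$$

*then $\hat J_k=J_*$.*

Conditions of this form are classical for orthogonal matching pursuit (Tropp, 2004; Donoho et al., 2006; Cai and Wang, 2011). From that work we take two ideas: diagonal dominance of the Gram matrix, and regression of a spurious column on the true ones.

For FS without noise, Soussen et al. (2013) proved that Tropp's exact recovery condition suffices. They use a recursion and a monotonicity lemma for step-dependent recovery coefficients. Herzet et al. (2012) bound the coherence of the projected and renormalized columns. Building on those bounds, Herzet et al. (2016, Theorem 4) obtain the closest predecessor of Proposition 3.1, with $\|\epsilon\|$ in place of $\nu$; see also Hashemi and Vikalo (2016). In our setting $\|\epsilon\|$ is about $\sigma$, whereas $\nu=O_P(\sigma\sqrt{L/n})$. The seminorm $f$ replaces these step-dependent estimates, and we have not seen it in earlier work.

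**Corollary 3.1.** *If each row of $\Sigma$ has at most $s$ nonzero off-diagonal entries, then Theorem 3.1 holds with $\Delta$ replaced by $1-2s\mu$.*

This includes WL's row-sparse result, which assumes $\mu<(3.4s)^{-1}$.

### 3.2. Model selection consistency of FS+SeqCV

**Assumption 4** *With $m=\min\{n_c,n_v\}$, Assumption 3 holds and $k^2L/m\to0$.*

**Theorem 3.2.** *Suppose that Assumptions 1, 2 and 4 hold and that $n_c/n_v\to0$. Then, for a single split or for MCCV with a fixed number of splits,*

$$\mathbb P\left(\hat J_{\hat k_{Seq}}=J_*\right)\to1 .$$

The proof is in Appendix A.3.

WL assume (1) with $n_c$ in place of $n$, together with

$$\frac{\beta_{min}^2}{\beta_{max}^2}\ge c\max\left\{k\sqrt{\frac{\log k}{n_c}},\ \frac{\sigma^2k^2\log k}{n_v\beta_{min}^2}\right\},\qquad \max\left\{\frac k{n_c},\frac{n_c}{n_v}\right\}kp^2\log p\to0. \tag{2}$$

The second condition implies both $k^2\log(p)/n_c\to0$ and $n_c/n_v\to0$, and we do not use the first. So Theorem 3.2 contains their theorem, with the coherence bound read as above. It also allows $p\gg n$. The use of a small training fraction to prevent overfitting goes back to Shao (1993), Zhang (1993) and Yang (2007).

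The next result shows why the coherence bound has to be read with a margin.

**Proposition 3.2.** *There are Gaussian models satisfying Assumptions 1 and 2, with $\sigma=1$, $k\to\infty$ and all eigenvalues of $\Sigma$ in $(0,2]$, that have the following properties. For every $c>0$ they eventually satisfy (1), at both $n$ and $n_c$, and (2). Yet FS with known $k$ and FS+SeqCV each select $J_*$ with probability at most $1/2+o(1)$.*

The proof is in Appendix A.5. It perturbs the non-identifiable design of Cai et al. (2010), in the equicorrelated form used by Herzet et al. (2012).

### 3.3. On the effect of $p$

WL observe that SeqCV tests only the spurious variable that best fits the training noise, and they suggest that a large $p$ should therefore help. Our proof of Theorem 3.2 makes this intuition precise. A few more lines show that the training fraction need not even vanish.

**Theorem 3.3.** *In Theorem 3.2, the condition $n_c/n_v\to0$ may be replaced by $n_c/n_v=O(1)$, provided that $p-k\to\infty$ and $\mu\to0$. The conclusion then also holds for $V$-fold SeqCV with fixed $V$.*

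The proof is in Appendix A.4. The condition $\mu\to0$ is automatic when $k\to\infty$.

## 4. DISCUSSION

The maximality of the winning score does three jobs in the proof. It bounds the seminorm of every true column, which keeps the path correct. It bounds the current coefficient error, which makes a balance condition unnecessary. It also dominates the score of a fixed spurious variable, which removes the union bound over overfitted models.

This last step is specific to FS. It does not apply to the wrapper search also studied by WL, in which the test data choose the variable. We also do not claim that the margin in Assumption 3 is the smallest possible.

## APPENDIX

Appendices A.1–A.3 contain the whole proof of Theorems 3.1 and 3.2.

### A.1. Proof of Proposition 3.1

Write

$$G_{j\ell}=\langle X_j,X_\ell\rangle,\qquad z_j=\langle X_j,\epsilon\rangle,\qquad \lambda=1-(k-1)\hat\mu .$$

The hypothesis is $(\lambda-k\hat\mu)\beta_{min}>2\nu$. It implies $k\hat\mu<\lambda\le1$ and $\lambda>1/2$.

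The matrix $G$ has unit diagonal, and its other entries are bounded by $\hat\mu$. So every vector $\theta$ supported on a set $S$ satisfies

$$\|(G\theta)_S\|_q\ge\{1-(|S|-1)\hat\mu\}\,\|\theta\|_q,\qquad q\in\{1,\infty\}. \tag{3}$$

In particular, any $k+1$ columns are linearly independent.

Suppose that the current model is $J\subseteq J_*$. Put $d=\beta-\hat\beta_J$, so that $d$ is supported on $J_*$ and $r=\mathbf Xd+\epsilon$. Since $\Pi r=0$, the definition of $a$ gives

$$|\langle X_j,r\rangle|\le a\,\|(I-\Pi)X_j\|\quad\text{for all }j, \tag{4}$$

with equality at the selected index. As $\langle X_j,r\rangle=(Gd)_j+z_j$, it follows that $|(Gd)_j|\le a+|z_j|$. Then (3) yields

$$\lambda\|d\|_\infty\le a+\nu,\qquad \lambda\|d\|_1\le ka+\|z_{J_*}\|_1 . \tag{5}$$

Now let $J\ne J_*$. Then $d_j=\beta_j$ for some $j\in J_*$, so

$$a+\nu\ge\lambda\beta_{min}. \tag{6}$$

Suppose that FS selects $h\notin J_*$. The function

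$$f(x)=\left(\langle x,r\rangle^2+a^2\|\Pi x\|^2\right)^{1/2}$$

is a seminorm, being the Euclidean length of a linear image of $x$. By (4) and Pythagoras' theorem, $f(X_j)\le a$ for all $j$, and $f(X_h)=a$.

Write $X_h=\sum_{j\in J_*}\gamma_jX_j+w$, with $w$ orthogonal to the true columns. Then $(G\gamma)_j=G_{jh}$ for $j\in J_*$, so (3) gives $M:=\|\gamma\|_1\le k\hat\mu/\lambda<1$. Also $\Pi w=0$ and $\langle w,r\rangle=\langle w,\epsilon\rangle=z_h-\gamma^Tz$. The triangle inequality gives

$$a=f(X_h)\le\sum_{j\in J_*}|\gamma_j|f(X_j)+f(w)\le Ma+(1+M)\nu .$$

Rearranging and using (6),

$$2\nu\ge(1-M)(a+\nu)\ge(1-M)\lambda\beta_{min}\ge(\lambda-k\hat\mu)\beta_{min}.$$

This contradicts the hypothesis. Hence each of the first $k$ steps selects a new element of $J_*$. $\square$

### A.2. Proofs of Theorem 3.1 and Corollary 3.1

We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7–2.8). If $\|U\|_{\psi_2},\|V\|_{\psi_2}\le K$, then the average of $m$ iid copies of $UV$ differs from its mean by more than $t$ with probability at most $2\exp\{-c_Km\min(t^2,t)\}$. Here $c_K>0$ depends only on $K$.

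Put $\eta=\sqrt{L/m}$, which is at most $1/C_0$ by Assumption 3. Apply the inequality to all pairs among $1,X_{i1},\dots,X_{ip},\epsilon_i/\sigma$, with $t$ a large multiple of $\eta$. In any sample of size at least $m$, all these empirical moments are within $O(\eta)$ of their means, except with probability at most $2(p+2)^2e^{-3L}\to0$.

On this event the column means are $O(\eta)$ and the column standard deviations are $1+O(\eta)$. Standardize the columns, and rescale $\beta$ accordingly. Let $b$ be the smallest nonzero absolute coefficient after rescaling, and keep $\beta_{min}$ for the original value. For $C_0$ large,

$$\max_{j,\ell}|G_{j\ell}-\Sigma_{j\ell}|\le C\eta,\qquad \|z\|_\infty\le C\sigma\eta,\qquad b\ge\beta_{min}/2, \tag{7}$$

where $C\ge1$ depends only on $K$. Centering the noise does not change $z$, because the columns are centered.

Fix $C_0\ge68C$. By Assumption 3, $1-(2k-1)\hat\mu\ge\Delta-2Ck\eta\ge\Delta/2$. Therefore

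$$\{1-(2k-1)\hat\mu\}\,b\ge\Delta\beta_{min}/4\ge C_0\sigma\eta/4>2\nu,$$

and Proposition 3.1 proves Theorem 3.1. $\square$

In the setting of Corollary 3.1, any $k$ off-diagonal entries in a row of $G$ have absolute sum at most $s\mu+Ck\eta$. Use this bound in place of both $(k-1)\hat\mu$ and $k\hat\mu$ throughout. $\square$

### A.3. Proof of Theorem 3.2

Consider one split, and use the preceding notation for the training sample. Divide the test columns by the training standard deviations, so that the predictions are unchanged. Mark test quantities by a superscript $v$.

By Appendix A.2, there is an event of probability tending to one on which (7) holds, its first two bounds also hold for $G^v$ and $z^v$, and the training path reaches $J_*$ at step $k$. Deterministic bounds below refer to this event. We do not condition on it when computing distributions.

**The change in test error.** Let $J\subseteq J_*$ and $j\notin J$. Write $Q_j=\mathbf Xu_j$, with $u_j$ supported on $S=J\cup\{j\}$. The only nonzero entry of $(Gu_j)_S$ is $\langle X_j,Q_j\rangle\in(0,1]$. So (3) gives

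$$\|u_j\|_1\le\frac1{1-|J|\hat\mu}\le\begin{cases}2,&|J|<k,\\ \kappa,&|J|=k,\end{cases} \tag{8}$$

for a constant $\kappa\ge2$. For the second case, note that $k\hat\mu\le k\mu+o(1)$ and that $k\mu<2/3$ when $k\ge2$. Assumption 2 covers $k=1$.

The FS step replaces $\hat\beta_J$ by $\hat\beta_J+au$. Here $u=\pm u_j$ for the selected $j$, with the sign chosen so that $u^T(Gd+z)=a$. Since $u^TGu=1$, the test error falls by

$$
\begin{aligned}
D&=\|\mathbf X^vd+\epsilon^v\|^2-\|\mathbf X^v(d-au)+\epsilon^v\|^2\\
&=a\left(2u^TGd-a+2u^Tz^v+R\right),\qquad R=u^T(G^v-G)(2d-au).
\end{aligned} \tag{9}
$$

By (5), (7) and (8), $|R|$ is at most a constant times $\eta(ka+\|z_{J_*}\|_1)$. Put $\tau=\sigma/\sqrt{n_c}$. Given the training design, each $z_j$ has mean zero and variance $\tau^2$, so Markov's inequality gives $\|z_{J_*}\|_1=O_P(k\tau)$. Since $k\eta\to0$,

$$|R|\le\rho\,(a+\tau), \tag{10}$$

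with a single random variable $\rho=o_P(1)$ serving for all $J\subseteq J_*$.

**The rule does not stop early.** Let $J\ne J_*$. By (6), (7) and Assumption 3,

$$a\ge b/2-\nu\ge(C_0/4-C)\sigma\eta\ge16C\sigma\eta\ge\tau .$$

Hence $|2u^T(z^v-z)|\le8C\sigma\eta\le a/2$. Substituting $u^TGd=a-u^Tz$ in (9) gives

$$D=a\{a+2u^T(z^v-z)+R\}\ge a^2(1/2-2\rho).$$

With probability tending to one, the test error therefore falls strictly at each of the first $k$ steps.

**The rule stops at $k$.** If $p=k$ the path has ended, so assume $p>k$ and take $J=J_*$. Now $\mathbf Xu$ is orthogonal to $\mathbf Xd$, and (9) becomes

$$D=a\left(-a+2u^Tz^v+R\right).$$

Given the training sample and the test design, $u^Tz^v$ has mean zero and variance $\sigma^2u^TG^vu/n_v$. By (7) and (8), $u^TG^vu=O_P(1)$. Chebyshev's inequality then gives $u^Tz^v=O_P(\tau\sqrt{n_c/n_v})$. In view of (10), we have $\mathbb P(D<0)\to1$ as soon as

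$$\frac\tau a=O_P(1)\qquad\text{and}\qquad\frac\tau a\sqrt{\frac{n_c}{n_v}}=o_P(1). \tag{11}$$

Because $n_c/n_v\to0$, only the first statement needs proof.

Take the single spurious variable $k+1$. The vector $Q_{k+1}$ depends only on the training design and is orthogonal to the true columns. Thus

$$\frac a\tau\ge\frac{|\langle Q_{k+1},\epsilon\rangle|}{\tau}=\Big|\sum_i\omega_i\frac{\epsilon_i}{\sigma}\Big|,\qquad \omega=\frac{Q_{k+1}}{\sqrt{n_c}},\qquad \sum_i\omega_i^2=1 .$$

By (8), the sub-Gaussian tails and $k<n_c$,

$$\max_i|\omega_i|\le\frac{\kappa}{\sqrt{n_c}}\max_{i,\ j\le k+1}|X_{ij}|=O_P\left(\sqrt{\frac{\log n_c}{n_c}}\right)=o_P(1).$$

The Berry–Esseen inequality (Feller, 1971, Section XVI.5) concerns a sum of independent centered variables with total variance one. It states that the distribution function of the sum differs from the standard normal one by at most an absolute constant times the sum of the third absolute moments. Conditionally on the design, that bound is $O(\max_i|\omega_i|)$ here. So $\sum_i\omega_i\epsilon_i/\sigma$ converges in law to $N(0,1)$. This limit has no atom at zero, which proves (11).

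**Conclusion.** With probability tending to one,

$$\widehat{MSE}(1)>\cdots>\widehat{MSE}(k)<\widehat{MSE}(k+1),$$

where the last inequality is omitted if $p=k$. For a fixed number of splits, these inequalities hold on all splits at once with probability tending to one, and hence for the average. Thus $\mathbb P(\hat k_{Seq}=k)\to1$. Since $n\ge m$, Theorem 3.1 applies to the final run on all the data. $\square$

*Remark.* The proof is unchanged if the data are not centered. If the test predictions include the fitted intercept, subtract the training means from the test columns and from the test noise. The bounds (7) persist. At $J=J_*$, the quantity $u^Tz^v$ gains the term $-\bar\epsilon\,\langle\mathbf X^vu,\mathbf 1\rangle=O_P(\tau\eta)$, where $\bar\epsilon$ is the training mean of the noise. This term is absorbed in (10).

### A.4. Proof of Theorem 3.3

The condition $n_c/n_v\to0$ was used only to obtain (11). It therefore suffices to show that $\tau/a=o_P(1)$ at $J=J_*$.

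Fix an integer $H$. For distinct $h,\ell\in\{k+1,\dots,k+H\}$, orthogonality to the true columns and (8) give

$$|\langle Q_h,Q_\ell\rangle|=|(u_h)_h\,(Gu_\ell)_h|\le\kappa^2\hat\mu\to0 .$$

Apply the preceding Berry–Esseen argument to each fixed linear combination of these $H$ vectors. By the Cramér–Wold device, $(\langle Q_h,\epsilon\rangle/\tau)_h$ converges in law to $N(0,I_H)$. Hence, for every $x>0$,

$$\limsup_n\mathbb P(a\le x\tau)\le\mathbb P(|N(0,1)|\le x)^H .$$

Letting $H\to\infty$ proves the claim. The final averaging step needs no independence between splits, so it also covers $V$ folds. $\square$

### A.5. Proof of Proposition 3.2

Take $k=\lfloor\log n\rfloor$, $p=2k$ and $n_c=\lfloor n/k^4\rfloor$. Set

$$\Delta=k^{-10},\qquad \mu=\frac{1-\Delta}{2k-1},\qquad \Sigma=(1+\mu)I-\mu\mathbf 1\mathbf 1^T,\qquad b=\frac{k^4}{\sqrt n}.$$

The eigenvalues of $\Sigma$ are $1+\mu$ and $\Delta$, the latter with eigenvector $\mathbf 1$. Let $\mathbf X_i\sim N(0,\Sigma)$, $\epsilon_i\sim N(0,1)$ and $\beta=(b\mathbf 1_k,\mathbf 0_k)$.

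Conditions (1) and (2) hold eventually for every $c$. Indeed, $\beta_{min}=\beta_{max}$, the size $n_c$ outgrows every power of $k$, and

$$b\sqrt{n_c}\sim k^2,\qquad n_vb^2\sim k^8,\qquad \frac{n_c}{n_v}\,kp^2\log p\sim\frac{4\log(2k)}{k}.$$

Compare $\beta$ with $\beta'=(\mathbf 0_k,-b\mathbf 1_k)$. The Kullback–Leibler divergence between the two laws of the data is

$$\frac n2(\beta-\beta')^T\Sigma(\beta-\beta')=nkb^2\Delta=\frac1k .$$

By Pinsker's inequality, their total variation distance is at most $(2k)^{-1/2}$. The two supports differ, so the success probabilities of any procedure under $\beta$ and $\beta'$ sum to at most $1+o(1)$.

Swapping the two blocks of predictors and reversing all their signs preserves $\Sigma$ and exchanges the two models. Both FS and FS+SeqCV respect this symmetry, since ties have probability zero. Each procedure therefore has the same success probability under the two models, and that probability is at most $1/2+o(1)$. $\square$
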